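# Exact Recovery of Nonparametric Directed Acyclic Graphs without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for recovering every edge of a nonparametric directed acyclic graph (DAG) have relied on smoothness. This paper shows that additive noise models need not even be continuous for exact recovery. Under a variance ordering condition and causal minimality, a polynomial-time algorithm with no unknown tuning constants returns the true DAG for all large sample sizes, almost surely. The mechanisms may be arbitrary Borel functions, provided that they, the noise densities and the reciprocals of those densities grow no faster than some tower of exponentials. The algorithm also covers the setting of Deng, He and Lv (2025). If computation is unrestricted, each mechanism need only be bounded on one open ball. Without this last condition no consistent estimator exists, even for three nodes with Gaussian noise, unless further information, such as equality of the noise variances, is given.

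*Key words and phrases:* Additive noise model, causality, exact DAG recovery, nonparametric DAG, strong consistency.

## 1. Introduction

A DAG records which variables in a system act directly on which others. For linear models, it can be learned from observational data by comparing residual variances, provided that the noise variances are equal or suitably ordered (Ghoshal and Honorio, 2018; Chen, Drton and Wang, 2019). Park (2020) extends this identifiability principle to nonlinear additive noise models (ANMs).

For nonlinear models, much of the theory concerns the causal ordering. Peters et al. (2014) analyze a procedure that has access to an independence oracle. Kpotufe et al. (2014) and Mooij et al. (2016) prove consistency for the direction between two variables. Gao, Ding and Aragam (2020) recover the topological layers, using a threshold that lies between the regression error and the variance gap, and leave the edges to a variable selection method.

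Results on the edges assume more. Bühlmann, Peters and Ernest (2014) treat smooth additive mechanisms. Aragam (2024) and Gao, Wang and Aragam (2025) impose smoothness on densities. Our starting point is Theorem 5 of Deng, He and Lv (2025), which gives $P(\widehat{\mathcal G}=\mathcal G)\to1$. It requires compact support and a source condition in a smooth reproducing kernel Hilbert space (RKHS), and its thresholds depend on the unknown smoothness and variance gap.

There is a reason for such assumptions. Deleting an edge means accepting a conditional independence, which cannot be tested uniformly (Shah and Peters, 2020). Most recently, Boeken et al. (2026) and Sutherland (2026) have ruled out even pointwise consistent tests, the former for finite-precision tests and the latter for arbitrary ones. Boeken et al. (2026) restore testability by assuming equicontinuous conditional distributions.

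In this paper, independence of the noise takes the place of continuity. To our knowledge, this gives the first guarantee of exact DAG recovery over nonparametric ANMs in which neither the mechanisms nor the noise densities have any continuity. Two observations drive the result.

1. A rough mechanism behaves like a hidden confounder. A *bounded* confounder can reweight a conditional distribution but cannot translate it, whereas a true parent does translate it.
2. The size of the confounder need not be known, because it can be set from the reciprocal of the estimated edge strength.

Several ingredients are borrowed. Testing against an increasing sequence of null classes goes back to Dembo and Peres (1994). Bounding hidden confounding by a likelihood ratio is the idea of sensitivity analysis (Rosenbaum, 1987). We cancel the noise with the cross relation of blind channel identification (Xu et al., 1995). Our counterexamples hide a variable at fine scales, as Shah and Peters (2020) do, and use Baire category, as Boeken et al. (2026) do.

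Section 2 describes the model, Section 3 the algorithm and Section 4 its guarantees. Section 5 gives examples and counterexamples, and Section 6 discusses limitations. All proofs are in the Supplementary Material below.

## 2. Learning a Nonparametric DAG

Let $\mathcal G$ be a DAG on $\mathcal V=\{1,\dots,p\}$. Write $\mathrm{pa}_j$ for the parents of $j$ and $\mathrm{nd}_j$ for its non-descendants other than $j$. We observe $n$ independent copies of $\mathbf x$, where

$$x_j=f_j(\mathbf x_{\mathrm{pa}_j})+\varepsilon_j,\qquad Ex_j^2<\infty,\qquad j\in\mathcal V. \tag{2.1}$$

The mechanisms $f_j$ are Borel functions. The noises $\varepsilon_j$ are independent and centered, with Lebesgue densities $q_j$ and variances $\sigma_j^2$. Vectors carry the maximum norm, and

$$R(j\mid S)=E\,\mathrm{Var}(x_j\mid\mathbf x_S).$$

A function $f$ is *Hölder* if $|f(u)-f(v)|\le L\|u-v\|^a$ whenever $\|u-v\|\le1$, for some $L,a>0$.

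### 2.1. Learning the ordering

A *greedy run* starts from $S_0=\emptyset$ and sets $S_{t+1}=S_t\cup B_t$, where $B_t$ is a nonempty set of minimizers of $R(\cdot\mid S_t)$ over $\mathcal V\setminus S_t$. The run is *correct* if $\mathrm{pa}_j\subset S_t$ for all $t$ and all $j\in B_t$.

**Assumption 1.** *One of the following holds.*

*(i) Every greedy run is correct.*

*(ii) The run that always takes all minimizers is correct, $\mathbf x$ is bounded, and the mechanisms are Hölder.*

### 2.2. Reconstructing the parent-child relations

**Assumption 2** (causal minimality). *For each $k\in\mathrm{pa}_j$, the variable $f_j(\mathbf x_{\mathrm{pa}_j})$ is not almost surely a function of $\mathbf x_{\mathrm{nd}_j\setminus\{k\}}$.*

A set is *ancestral* if it contains the parents of its members. Call $(j,S)$ *admissible* if $S$ is ancestral, $j\notin S$ and $\mathrm{pa}_j\subset S$. In that case $\varepsilon_j$ is independent of $\mathbf x_S$. Under Assumption 2, for $k\in S$,

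$$R(j\mid S\setminus\{k\})-R(j\mid S)=E\,\mathrm{Var}(f_j\mid\mathbf x_{S\setminus\{k\}})>0\iff k\in\mathrm{pa}_j. \tag{2.2}$$

Given Assumption 2, Assumption 1(i) holds whenever the noise variances do not decrease along edges. Indeed, let $S$ be ancestral, $k\notin S$ and $\mathrm{pa}_k\not\subset S$. Then $k$ has an ancestor $j$ with $(j,S)$ admissible, and $R(j\mid S)=\sigma_j^2\le\sigma_k^2<R(k\mid S)$.

The models of Deng, He and Lv (2025, Theorem 5) satisfy Assumptions 1(ii) and 2, for the following reasons.

- Their Assumption 1 makes the successive sets of minimizers equal to the topological layers.
- Their support is compact, and their bound on the kernel derivatives, read on a box containing the support, makes the mechanisms Lipschitz.
- Their Assumption 4 gives $P(\partial_kf_j\ne0)>0$ for each parent $k$. If our Assumption 2 failed, then on almost every line in direction $k$, $f_j$ would be constant almost everywhere on the set where $\mathbf x_{\mathrm{nd}_j}$ has positive density. This would force $\partial_kf_j=0$ almost surely.

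## 3. Nonparametric DAG Learning Algorithm

### 3.1. Proposed algorithm

We use the first $m$ observations, where $m$ is the largest power of two not exceeding $n$. Partition $\mathbb R^S$ into a grid of cubes of side $m^{-1/(4p)}$. Let $\widehat R(j\mid S)$ be the mean squared residual when $x_j$ is fitted by its average in each cube.

Define the towers $w_1(r)=2^r$ and $w_{C+1}(r)=2^{w_C(r)}$. For $k\in S$ and each integer *level* $C\ge1$, we give two tests of the hypothesis $k\notin\mathrm{pa}_j$.

**The translation test.** A *probe* $(r,s,A,A')$ consists of:

- integers $1\le r\le s$ with $w_C(s)\le m$;
- two half-open dyadic cubes $A,A'\subset[-r,r]^S$ of side $1/w_C(s)$, which differ only in coordinate $k$, and each of which contains at least $\sqrt m$ observations of $\mathbf x_S$.

Let $\widehat\varphi_A(t)$ be the average of $e^{\mathrm itx_j}$ over the observations in $A$. Write $\tilde\mu$ for the characteristic function of a law $\mu$, and put $w=w_C(r)$. The probe is *explained* if there are probability vectors $\mu,\mu'$ on $s^{-1}\mathbb Z\cap[-w,w]$ such that

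$$\mu\le w^4\mu',\qquad\mu'\le w^4\mu, \tag{3.1}$$

and such that, for $t=1/s,2/s,\dots,1$, the real and imaginary parts of

$$\widehat\varphi_A(t)\tilde\mu'(t)-\widehat\varphi_{A'}(t)\tilde\mu(t) \tag{3.2}$$

lie in $[-4/s,4/s]$. The test rejects if some probe is not explained.

There are $O(m\log^2m)$ probes, and each is a linear program of size polynomial in $m$. The margins in the proof allow the complex coefficients to be rounded to within $1/(100s)$.

**The distance test.** Suppose that $S$ is ordered, and place $j$ last. Consider the ANMs on $S\cup\{j\}$ that respect this order, have no edge $k\to j$, and have noise variances at most $C$. Let $\mathcal N_C$ be the set of laws of those that satisfy (N1) or (N2).

**(N1)** $|f_j|\le C$ on an open ball of radius $1/C$ whose center has norm at most $C$. Moreover, $1/w_C(r)\le q_l\le w_C(r)$ on $[-r,r]$ for all nodes $l$ and integers $r\ge1$.

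**(N2)** For each node $l$ there is a point $z_l$ with $\|z_l\|\le C$ such that, for $0<h\le1/C$,

$$P(\|\mathbf x_{\mathrm{pa}_l}-z_l\|\le h)\ge h^C,\qquad\sup_{\|u-z_l\|\le h}|f_l(u)-f_l(z_l)|\le h^{1/C},$$

and

$$\|q_l(\cdot+h)-q_l\|_1\le h^{1/C}. \tag{3.3}$$

Let $\beta(P,Q)=\sum_{i\ge1}2^{-i}|\int g_i\,d(P-Q)|$, where $(g_i)$ is dense in the unit ball of the continuous functions vanishing at infinity. This metrizes weak convergence of probability laws. The test rejects if the empirical law of $(\mathbf x_S,x_j)$ is at $\beta$-distance more than $m^{-1/4}$ from $\mathcal N_C$.

**Algorithm 1.**

1. Set $S=\emptyset$. Until $S=\mathcal V$:
   - a. Let $B=\{j\notin S:\widehat R(j\mid S)\le\min_{l\notin S}\widehat R(l\mid S)+1/\log m\}$.
   - b. Set $\widehat S_j=S$ for each $j\in B$. Then append $B$ to $S$ in index order.
2. For each $j$ and each $k\in\widehat S_j$:
   - a. Compute $\widehat\Delta_{jk}=\widehat R(j\mid\widehat S_j\setminus\{k\})-\widehat R(j\mid\widehat S_j)$.
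   - b. Include $k\to j$ if $\widehat\Delta_{jk}>0$ and both tests, with $S=\widehat S_j$, reject at level $\lceil1/\widehat\Delta_{jk}\rceil$.
3. Return the resulting graph $\widehat{\mathcal G}_n$.

The *fast version* omits the distance test. Its running time is polynomial in $n$ and $p$.

### 3.2. Tuning

The algorithm uses no variance gap, smoothness index or signal strength. Without smoothness, $\widehat\Delta_{jk}$ has no known rate of convergence, so we do not compare it with a threshold. It selects the level of the tests instead. For a false edge the level diverges, and eventually exceeds the unknown constants of the model. For a true edge it stays bounded, so the tests keep their power.

## 4. Statistical Guarantees

Throughout, *eventually* means almost surely for all sufficiently large $n$. We begin with the ordering.

**Lemma 1.** *Under (2.1), for all $j\notin S$, the cube averages converge almost surely to $E(x_j\mid\mathbf x_S)$ in the empirical $L^2$ norm, and $\widehat R(j\mid S)\to R(j\mid S)$ almost surely. If $(j,S)$ is admissible, $\mathbf x$ is bounded and $f_j$ is Hölder, then $|\widehat R(j\mid S)-\sigma_j^2|\le m^{-c}$ eventually, for some $c>0$.*

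**Theorem 1.** *Under Assumption 1, Step 1 is eventually a correct greedy run. In particular, every pair $(j,\widehat S_j)$ is eventually admissible.*

We turn to the edges. Call a function $g$ on $\mathbb R^d$ *tame* if, for some $C$, we have $|g|\le w_C(r)$ on $[-r,r]^d$ for every integer $r\ge1$. Tameness restricts growth only. Call a density $q$ *regular* if $\|q(\cdot+h)-q\|_1=O(|h|^a)$ as $h\to0$, for some $a>0$. Every density of bounded variation is regular.

**Assumption 3.** *One of the following holds.*

*(a) All $f_j$, $q_j$ and $1/q_j$ are tame.*

*(b) All $f_j$ are Hölder.*

*(c) Each $f_j$ is bounded on some open ball, and all $q_j$ and $1/q_j$ are tame.*

*(d) Each $f_j$ is differentiable at $\mathbf x_{\mathrm{pa}_j}$ with positive probability, and all $q_j$ are regular.*

Cases (a) and (c) involve no continuity. Case (d) allows compactly supported noise. Case (b) is of the familiar equicontinuous kind, and is included so that the same algorithm covers the earlier setting. The algorithm is not told which case holds.

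**Lemma 2.** *Suppose that Assumption 2 holds, $(j,S)$ is admissible and $k\in S$.*

*(i) If $k\in\mathrm{pa}_j$, then for each fixed $C$ the translation test eventually rejects at level $C$.*

*(ii) If $k\notin\mathrm{pa}_j$ and Assumption 3(a) or 3(b) holds, there is a $C_0$, depending only on $p$ and the constants in that assumption, such that*

$$P(\text{the test rejects at some level }C\ge C_0)\le4m^3(2m^2)^p\exp\Big(-\frac{\sqrt m}{4\log_2^2m}\Big). \tag{4.1}$$

**Lemma 3.** *Suppose that Assumption 2 holds, $(j,S)$ is admissible, $S$ is listed in a causal order and $k\in S$.*

*(i) If $k\in\mathrm{pa}_j$, then for each fixed $C$ the distance test eventually rejects at level $C$.*

*(ii) If $k\notin\mathrm{pa}_j$ and Assumption 3(c) or 3(d) holds, there is a $C_0$ such that eventually the test rejects at no level $C\ge C_0$.*

These lemmas give the main result.

**Theorem 2.** *Under Assumptions 1 to 3,*

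$$P\big(\widehat{\mathcal G}_n=\mathcal G\text{ for all sufficiently large }n\big)=1. \tag{4.2}$$

*In cases (a) and (b) of Assumption 3, the fast version also satisfies (4.2).*

By Section 2.2, the fast version covers every fixed model in Theorem 5 of Deng, He and Lv (2025), with almost sure convergence and without oracle tuning. Under Assumption 1(i), cases (a) and (c) also dispense with compact support, the RKHS, the source condition and continuity.

The variance condition enters only through Step 1. At the cost of an exhaustive search, it can be replaced by identifiability of the ordering. We use a residual independence score, as in Mooij et al. (2016).

**Corollary 1.** *Suppose that Assumptions 2 and 3 hold. Suppose also that an ordering is causal whenever each $x_j-E(x_j\mid\mathbf x_S)$ is independent of $\mathbf x_S$, where $S$ is the set of predecessors of $j$. Then (4.2) holds with Step 1 replaced by the search in Section S4.*

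If the variances are known to be equal, no condition on the mechanisms is needed beyond (2.1) and minimality.

**Theorem 3.** *There is an estimator that satisfies (4.2) for every model (2.1) for which Assumption 2 holds and the noises have equal variances, regular densities and a finite moment of some order greater than two.*

## 5. Examples and Counterexamples

**Example 1.** Let the noises be Gaussian, Laplace or Student, with finite variances that do not decrease along edges. Let the mechanisms be any Borel functions of polynomial growth satisfying Assumption 2. Then the fast version recovers $\mathcal G$. A mechanism may, for instance, be the indicator of a set such that both the set and its complement have positive measure in every ball.

The next result shows that the remaining hypotheses cannot simply be deleted.

**Theorem 4.** *Let $\widehat{\mathcal G}_n$ be any estimator, possibly randomized, such that $P(\widehat{\mathcal G}_n=\mathcal G)\to1$ whenever Assumptions 1(i), 2 and either 3(a) or 3(b) hold. Each of the following families contains a model that satisfies Assumption 2 and has*

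$$\liminf_{n\to\infty}P(\widehat{\mathcal G}_n=\mathcal G)=0.$$

*(i) Three nodes, standard normal noises and square integrable mechanisms.*

*(ii) Three nodes, bounded noises with increasing variances, and bounded continuous mechanisms that are differentiable with positive probability.*

*(iii) Four nodes, normal noises and tame mechanisms, satisfying Assumption 1 of Deng, He and Lv (2025).*

Part (i) shows that the conditions on the mechanisms in (a), (c) and (d) cannot be dropped. It also shows that no single estimator achieves both Theorems 2 and 3. Part (ii) shows that the conditions on the noises cannot be dropped. Part (iii) explains why Assumption 1(i) concerns every way of breaking ties: for rough mechanisms, the layerwise condition alone is not enough.

## 6. Discussion

For exact recovery in an ANM, local boundedness of the mechanisms and tame positivity of the noise densities can replace smoothness. The argument also applies to a single regression $y=f(u)+\varepsilon$ with independent, square integrable noise. If $f$ is bounded and Borel, and $u$ has a density on $[0,1]^d$ that is bounded above and away from zero, the proofs of Lemmas 1 and 2 give strongly consistent variable selection. Without a model restriction this is impossible (Sutherland, 2026).

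Our recovery theorems concern a fixed distribution and a fixed $p$. They give no rate, and they do not supersede the finite-sample bounds available under smoothness. The towers were chosen for generality and can require enormous samples, so we make no claim about numerical performance. We give no efficient implementation of the distance test.

## Supplementary Material

Since $m$ runs through the powers of two, events of probability $O(m^{-c})$ eventually fail to occur, by the Borel–Cantelli lemma. We use this without further comment.

### S1. Proofs of Lemma 1 and Theorem 1

Put $y=x_j$, $u=\mathbf x_S$ and $h=m^{-1/(4p)}$. Let $\|\cdot\|_m$ be the empirical $L^2$ norm, and let $\Pi$ be the orthogonal projection that averages within cubes. The number $K$ of occupied cubes satisfies

$$EK\le(2h^{-2}+2)^p+mP(\|u\|>1/h)=O(m^{1-1/(2p)}).$$

If $e$ is bounded and $E(e\mid u)=0$, conditioning on the design gives $E\|\Pi e\|_m^2\le\|e\|_\infty^2EK/m$. By Markov's inequality,

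$$\|\Pi e\|_m\le m^{-1/(8p)}\quad\text{eventually}. \tag{S.1}$$

Fix $\eta>0$. Truncate $y$, and approximate the conditional mean of the truncation in $L^2$ by a Lipschitz function $g$. This gives $y=g(u)+e+z$, with $e$ as above and $\|z\|_2\le\eta$. Then

$$\Pi y-E(y\mid u)=(\Pi g-g)+\Pi e+\Pi z-E(z\mid u).$$

The first term is $O(h)$. By (S.1) and the strong law, $\limsup\|\Pi y-E(y\mid u)\|_m\le2\eta$. Since $\eta$ is arbitrary, the limit is zero. Hence $\widehat R(j\mid S)=\|y-\Pi y\|_m^2\to R(j\mid S)$.

In the bounded Hölder case, take $g=f_j$, $e=\varepsilon_j$ and $z=0$. Then $\|\Pi g-g\|_m=O(h^a)$. By Chebyshev's inequality, $|\|\varepsilon_j\|_m^2-\sigma_j^2|\le m^{-1/4}$ eventually. With (S.1), this proves Lemma 1.

There are finitely many pairs $(j,S)$, and $1/\log m\to0$. So eventually every set $B$ in Step 1 consists of population minimizers, which proves Theorem 1 under Assumption 1(i).

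Under Assumption 1(ii), argue by induction along the run that takes all minimizers. Each minimizer forms an admissible pair with the current set. Its estimate is therefore within $m^{-c}=o(1/\log m)$ of the population minimum, so all minimizers are selected. ∎

### S2. Proof of Lemma 2

Write $u=\mathbf x_S$, and regard $f=f_j$ as a function of $u$. Let $\psi$ be the characteristic function of $\varepsilon_j$, and let $\lambda_A$ be the law of $f(u)$ given $u\in A$. By independence,

$$\varphi_A(t):=E(e^{\mathrm itx_j}\mid u\in A)=\psi(t)\tilde\lambda_A(t). \tag{S.2}$$

*Sampling error.* Over all levels, the probes involve at most $m(2m^2)^p$ possible cubes and $m^2$ frequencies. They all have $s\le\log_2m$. Condition on which observations fall in a cube, and apply Hoeffding's inequality to the real and imaginary parts. Outside an event of probability at most the right side of (4.1),

$$|\widehat\varphi_A(t)-\varphi_A(t)|\le1/\log_2m\le1/s \tag{S.3}$$

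for both cubes and all frequencies of every probe at every level. In particular, (S.3) holds eventually.

*Part (ii), case (a).* As $S$ is ancestral, $u$ has density $\rho(u)=\prod_{l\in S}q_l(u_l-f_l(u_{\mathrm{pa}_l}))$. Sums, products and compositions of towers are dominated by higher towers, so $\rho$ and $1/\rho$ are tame. Choose $C_0$ such that $|f|$, $\rho$ and $1/\rho$ are at most $w_{C_0}(r)$ on $[-r,r]^S$ for all $r$.

Take a probe at level $C\ge C_0$. Let $D$ be the common projection of $A$ and $A'$ onto the coordinates $u_{-k}$. The conditional densities of $u_{-k}$ given $A$ and given $A'$ both lie between $w^{-2}/|D|$ and $w^2/|D|$ on $D$. Since $f$ depends only on $u_{-k}$, the laws $\lambda_A$ and $\lambda_{A'}$ satisfy (3.1). They are supported on $[-w,w]$, and (S.2) gives

$$\varphi_A\tilde\lambda_{A'}=\varphi_{A'}\tilde\lambda_A.$$

Let $\mu,\mu'$ be their images under rounding to the nearest multiple of $1/s$. Rounding preserves (3.1), and changes each characteristic function by at most $1/(2s)$ on $[0,1]$. Under (S.3), the modulus of (3.2) is therefore at most $3/s$. The probe is explained.

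*Part (ii), case (b).* Choose $C_0$ such that $Lw_{C_0}(s)^{-a}\le1/s$ for all $s\ge1$. At levels $C\ge C_0$, the function $f$ varies by at most $1/s$ on $A\cup A'$, because it does not involve $u_k$. Hence $|\varphi_A-\varphi_{A'}|\le1/s$ on $[0,1]$. Under (S.3), the choice $\mu=\mu'=\delta_0$ explains the probe.

*Part (i).* Apply martingale convergence to $f$ and $f^2$ along the dyadic partitions. For almost every $v$ under the law of $u$, the dyadic cubes $A$ containing $v$ have positive probability, and $\lambda_A\to\delta_{f(v)}$ weakly as they shrink.

Draw two copies of $u$ that share $u_{-k}$ and are conditionally independent given it. Both have the property just stated, almost surely. By Assumption 2, their $f$-values differ with positive probability. We may therefore fix two such points $v,v'$ with

$$v_{-k}=v'_{-k},\qquad f(v)\ne f(v').$$

Fix $C$ and an integer $r>\max(\|v\|,\|v'\|)$, and put $w=w_C(r)$. For $s\ge r$, let $A_s,A_s'$ be the dyadic cubes of side $1/w_C(s)$ containing $v,v'$. We claim that, for some $s$, no laws $\mu_s,\mu_s'$ on $[-w,w]$ satisfy both (3.1) and

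$$|\varphi_{A_s}(t)\tilde\mu_s'(t)-\varphi_{A_s'}(t)\tilde\mu_s(t)|\le8/s,\qquad t=1/s,\dots,1. \tag{S.4}$$

Otherwise, take weak limits $\mu,\mu'$ along a subsequence. They satisfy (3.1), so they have the same compact support. The characteristic functions converge uniformly on $[0,1]$, so (S.2) and (S.4) yield

$$\psi(t)\{e^{\mathrm itf(v)}\tilde\mu'(t)-e^{\mathrm itf(v')}\tilde\mu(t)\}=0,\qquad0\le t\le1.$$

The function $\psi$ is nonzero near the origin, and the expression in braces is entire. That expression therefore vanishes identically. Thus $\mu$ is the translate of $\mu'$ by $f(v)-f(v')\ne0$. This is impossible for two laws with the same compact support, which proves the claim.

For this $s$, the tuple $(r,s,A_s,A_s')$ is eventually a probe. If it were explained while (S.3) holds, then (S.4) would follow, because $4\sqrt2+2<8$. Hence the test eventually rejects. ∎

### S3. Proof of Lemma 3

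Let $P$ be the law of $(\mathbf x_S,x_j)$, and let $\widehat P$ be its empirical law. Since $E\beta(\widehat P,P)\le m^{-1/2}$, we have $\beta(\widehat P,P)\le m^{-1/4}$ eventually.

For part (ii), it suffices that $P\in\mathcal N_C$ for all large $C$. In case (c), condition (N1) is immediate. In case (d), take $z_l$ to be a differentiability point of $f_l$ that is also a Lebesgue point at which the density of $\mathbf x_{\mathrm{pa}_l}$ is positive. Then (N2) holds for all large $C$. For nodes without parents, the conditions involving $z_l$ are vacuous.

For part (i), it suffices to show that $P$ is not in the weak closure of $\mathcal N_C$. Relabel the nodes $1,\dots,d$ in the given order, so that $j=d$. Suppose that $P_\nu\in\mathcal N_C$ and $P_\nu\to P$ weakly. We show that $f_d$ is then almost surely a function of $\mathbf x_{S\setminus\{k\}}$, contrary to Assumption 2. We pass to subsequences freely. In particular, we assume that all $P_\nu$ share one graph and one of the conditions (N1), (N2).

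*Step 1: the limiting model.* Under $P_\nu$, write $x_l=F_l^\nu+e_l^\nu$, where $F_l^\nu=f_l^\nu(\mathbf x_{<l})$ and $e_l^\nu$ has density $q_l^\nu$. The vectors $\mathbf x$ and $e^\nu$ are tight, and hence so is $F^\nu$. Let $(\mathbf x,F,e)$ be a joint weak limit.

In the limit, $\mathbf x\sim P$, $x_l=F_l+e_l$, and $e_l$ is independent of $(\mathbf x_{<l},F_l)$. The variance bound ensures that $e_l$ is centered and square integrable. Put $U_l=F_l-f_l(\mathbf x_{<l})$, so that

$$U_l+e_l=\varepsilon_l. \tag{S.5}$$

Let $\mu_{l,u}$ be the law of $U_l$ given $\mathbf x_{<l}=u$. Since $\varepsilon_l$ is independent of $\mathbf x_{<l}$, for almost every $u$ we have

$$\tilde\mu_{l,u}(t)\,Ee^{\mathrm ite_l}=Ee^{\mathrm it\varepsilon_l}\quad\text{for all }t.$$

So the functions $\tilde\mu_{l,u}$ all agree on a fixed neighborhood of zero. If one of these laws has compact support, the others have the same moments, and hence equal it. We have shown:

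(∗) If $\mu_{l,u}$ has compact support for a set of $u$ of positive probability, then $\mu_{l,u}$ equals one compactly supported law $\mu_l$ for almost every $u$.

*Step 2: case (N1).* Let $\gamma_l$ be the standard normal law on $\mathbb R^l$, and let $P_\nu^l$ be the law of $\mathbf x_{\le l}$ under $P_\nu$. The likelihood ratio of $P_\nu^l$ to $P_\nu^{l-1}\otimes\gamma_1$ is

$$\sqrt{2\pi}\,e^{x_l^2/2}q_l^\nu(x_l-F_l^\nu).$$

The pair $(x_l,F_l^\nu)$ is tight under both laws. By (N1), so is the logarithm of this ratio. The two sequences are therefore mutually contiguous. Contiguity is transitive and is preserved by taking a product with $\gamma_1$. By induction, $P_\nu^l$ and $\gamma_l$ are mutually contiguous.

Let $\Lambda_\nu$ and $\Lambda_\nu'$ be the laws of $(u,f_d^\nu(u))$ for $u\sim\gamma_{d-1}$ and $u\sim P_\nu^{d-1}$, respectively. They are mutually contiguous, and $\Lambda_\nu'$ converges to the law $\Lambda'$ of $(\mathbf x_{<d},F_d)$. Thus $\Lambda_\nu$ is tight, and we may assume that $\Lambda_\nu\to\Lambda$.

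The limits $\Lambda$ and $\Lambda'$ are equivalent. Indeed, suppose that a compact set were null for one but not for the other. By the portmanteau theorem, its neighborhoods, shrinking slowly enough with $\nu$, would violate contiguity. In particular, every nonempty open set has positive probability under the law of $\mathbf x_{<d}$.

We may assume that the centers of the balls in (N1) converge. By the portmanteau theorem, $|F_d|\le C$ almost surely on the event that $\mathbf x_{<d}$ lies in a certain nonempty open set. So (∗) applies. Under $\Lambda'$, the largest point in the conditional support of $F_d$ given $u$ is therefore

$$f_d(u)+\max\operatorname{supp}\mu_d.$$

Equivalent joint laws have equivalent conditional laws almost everywhere, so the same formula holds under $\Lambda$. But under each $\Lambda_\nu$, and hence under $\Lambda$, the coordinate $u_k$ is independent of the vector of all other coordinates. The conditional support thus depends only on $u_{-k}$, and so does $f_d(u)$.

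*Step 3: in case (N2), every $U_l$ vanishes.* We may assume that $z_l^\nu\to z_l$. The values $f_l^\nu(z_l^\nu)$ are bounded, by (N2) with $h=1/C$ and the tightness of $F_l^\nu$. We may therefore assume that they converge to some $c_l$.

Let $0<h<1/(2C)$, and let $\mathrm{pa}_l$ refer here to the common graph of the $P_\nu$. By the portmanteau theorem, the event $\{\|\mathbf x_{\mathrm{pa}_l}-z_l\|<2h\}$ has probability at least $h^C$ in the limit. On it, $|F_l-c_l|\le(2h)^{1/C}$ almost surely.

Hence (∗) applies, and the support of $\mu_l$ has diameter at most $2(2h)^{1/C}$. Letting $h\to0$ shows that $U_l$ is constant. Taking means in (S.5) gives $U_l=0$.

*Step 4: conclusion when all $U_l=0$ and (3.3) holds.* The densities $q_l^\nu$ are tight and equicontinuous under translation in $L^1$. By the Kolmogorov–Riesz theorem, they are relatively compact in $L^1$. Their weak limit is the law of $e_l=\varepsilon_l$, so $\|q_l^\nu-q_l\|_1\to0$.

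We show by induction on $l$ that $f_l^\nu\to f_l$ in $P$-probability and that $\|P_\nu^l-P^l\|_1\to0$. Suppose that the second statement holds for $l-1$, which is trivial when $l=1$. Given $\eta>0$, choose a continuous $g$ with $E_P(|f_l-g|\wedge1)<\eta$. Joint weak convergence and $U_l=0$ give

$$E_{P_\nu}(|f_l^\nu-g|\wedge1)\to E_P(|f_l-g|\wedge1).$$

By the induction hypothesis, $P_\nu$ may be replaced by $P$ on the left. Thus $\limsup E_P(|f_l^\nu-f_l|\wedge1)\le2\eta$, which proves the first statement. For the second,

$$\|P_\nu^l-P^l\|_1\le\|P_\nu^{l-1}-P^{l-1}\|_1+\|q_l^\nu-q_l\|_1+E_P\|q_l(\cdot-f_l^\nu)-q_l(\cdot-f_l)\|_1,$$

and the right side tends to zero because translation is continuous in $L^1$.

Finally, $f_d$ is a limit in probability of functions of $\mathbf x_{S\setminus\{k\}}$. It is therefore almost surely such a function. ∎

### S4. Proofs of Theorem 2, Corollary 1 and Theorem 3

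*Theorem 2.* By Theorem 1, it suffices to treat each of the finitely many admissible pairs $(j,S)$, causal orders of $S$, and nodes $k\in S$.

If $k\in\mathrm{pa}_j$, then $\widehat\Delta_{jk}$ has a positive limit, by Lemma 1 and (2.2). The level eventually lies in a fixed finite set. By Lemmas 2(i) and 3(i), both tests eventually reject at all those levels, so the edge is included.

If $k\notin\mathrm{pa}_j$, then $\widehat\Delta_{jk}\to0$. Eventually, either $\widehat\Delta_{jk}\le0$ or the level is at least $C_0$. The edge is then eventually excluded, by Lemma 2(ii) in cases (a) and (b), and by Lemma 3(ii) in cases (c) and (d). Cases (a) and (b) do not need the distance test. ∎

*Corollary 1.* For an ordering and a node $j$ with predecessors $S$, form the empirical joint law of $\mathbf x_S$ and the residual $x_j-\Pi x_j$. Take its $\beta$-distance from the product of its two marginals, and sum over $j$. Choose an ordering that minimizes this score, and let $\widehat S_j$ be the predecessors of $j$.

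By Lemma 1 and the weak convergence of empirical laws, each score converges almost surely to its population value. By hypothesis, that value is zero exactly for the causal orderings. The chosen ordering is therefore eventually causal, and the proof of Theorem 2 applies. ∎

*Theorem 3.* Assumption 1(i) holds by Section 2.2. In the definition of $\mathcal N_C$, replace (N1) and (N2) by the following requirement: the noises have equal variances, satisfy (3.3) for $0<h\le1/C$, and have absolute moments of order $2+1/C$ at most $C$. Lemma 3(ii) then holds for the models of Theorem 3.

For Lemma 3(i), Step 1 of Section S3 is unchanged. By uniform integrability, the limits $e_l$ have a common variance. Since $F_1$ is constant, this variance is $\mathrm{Var}(\varepsilon_1)$, which equals every $\mathrm{Var}(\varepsilon_l)$. The two terms on the left of (S.5) are independent and centered, so $U_l=0$. Step 4 now applies, and the proof of Theorem 2 completes the argument. ∎

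### S5. Proof of Theorem 4

*A category argument.* Let $\Theta$ be a nonempty open subset of a complete metric space. Let $P_\theta$, $\theta\in\Theta$, be models with a common graph $\mathcal G$ that depend continuously on $\theta$ in total variation. Suppose that each nonempty open $O\subset\Theta$ admits a model $Q$ with a different graph, on which the estimator is consistent, such that

$$\inf_{\theta\in O}E_\theta\phi\le E_Q\phi \tag{S.6}$$

for every $n$ and every $[0,1]$-valued statistic $\phi$ of $n$ observations.

Take $\phi$ to be the conditional probability of returning $\mathcal G$. Then the sets

$$\{\theta:P_\theta(\widehat{\mathcal G}_n=\mathcal G)<1/M\text{ for some }n\ge M\},\qquad M=1,2,\dots,$$

are open and dense. By Baire's theorem they have a common point, which is the required model. It remains to construct $\Theta$ and $Q$. In each case, continuity in total variation follows from the continuity of translation in $L^1$.

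*Part (i).* Let $\Theta$ be the open ball of radius $1/2$ about $(\mathrm{id},\mathrm{id})$ in $L^2(\gamma_1)^2$. For $\theta=(g_2,g_3)$, set $x_1=\varepsilon_1$ and $x_l=g_l(x_1)+\varepsilon_l$ for $l=2,3$, with standard normal noises. Both mechanisms are nonconstant, so the graph is $2\leftarrow1\to3$.

Given $O$, choose a bounded pair $(g_2,g_3)\in O$ and a small $a>0$. With an independent standard normal $Z$, define $Q$ by

$$x_2=g_2(x_1)+aZ+\varepsilon_2,\qquad x_3=g_3(x_1)+2aZ+\varepsilon_3.$$

Put $b=2a^2/(1+a^2)$. By Gaussian regression, $Q$ is an ANM whose third mechanism is $g_3(x_1)+b\{x_2-g_2(x_1)\}$. Its noise variances are $1$, $1+a^2$ and $1+4a^2/(1+a^2)$, which increase. For small $a$, it has the complete graph and satisfies Assumptions 1(i), 2 and 3(a).

Divide $\mathbb R$ into $N$ intervals of equal $\gamma_1$-measure. On the $i$th interval, add $(aZ_i,2aZ_i)$ to $(g_2,g_3)$, where the $Z_i$ are independent copies of $Z$. The squared norm of this perturbation tends to $5a^2$ in probability as $N\to\infty$. For small $a$, the resulting random $\theta$ therefore lies in $O$ with probability tending to one.

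Given values of $x_1$ in $n$ distinct intervals, the sample has the same conditional law under this mixture as under $Q$. Two values share an interval with probability at most $n^2/N$. Letting $N\to\infty$ proves (S.6).

*Part (ii).* Let $x_1$ be uniform on $\{1/2\le|t|\le1\}$. Fix a bounded smooth $g$ that equals $0$ on $(-\infty,-1/2]$ and $1$ on $[1/2,\infty)$. Set

$$x_2=g(x_1)+e,\qquad x_3=f(x_2)+\varepsilon_3,$$

where $e$ has density $q$ and $\varepsilon_3$ is uniform on $[-4,4]$. The mean of $e$ is absorbed into the mechanism. Let $\Theta$ consist of the pairs $(q,f)$, with the $L^1$ and uniform metrics, such that:

- $q$ is a density on $[-2,2]$, equals $1/4$ on $[1,2]$, and satisfies $\|q-1/4\|_1<1/100$;
- $f$ is continuous on $[-2,3]$, equals the identity on $[1,3]$, and satisfies $\|f-\mathrm{id}\|_\infty<1/4$.

Extend $f$ continuously by constants. Since $1<\mathrm{Var}(e)\le4$, the noise variances increase, and Assumption 2 holds for the chain $1\to2\to3$. Both mechanisms are differentiable with positive probability.

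Given $O$, choose $(q,f)\in O$ with $q$ a positive step function and $f$ Lipschitz. Choose an interval $I\subset(0,1)$ of length $1/K$, for a large integer $K$, such that $q$ is constant on $I$ and on $I-1$. Let $\chi$ be a nonzero smooth function supported in $I$, with small supremum norm.

Define $Q$ by replacing the third mechanism by $f(x_2)+\chi(x_2)g(x_1)$. Given $x_2\in I$, both values of $g(x_1)$ have positive probability. So $Q$ has the additional edge $1\to3$, and it satisfies Assumptions 1(i), 2 and 3(b).

Let $\kappa$ be the $1$-periodic extension of $4\cdot\mathbf 1_{[0,1/4]}$ from $[0,1)$. Let $\zeta$ be a continuous $1$-periodic function with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,3/4]$. For multiples $N$ of $K$, obtain $q_N$ by multiplying $q(t)$ by $\kappa(Nt)$ on $I$ and by $\kappa(Nt+1/2)$ on $I-1$. Put $f_N(t)=f(t)+\chi(t)\zeta(Nt)$. If $K$ is large and $\chi$ is small, then $(q_N,f_N)\in O$ for all these $N$.

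Under $(q_N,f_N)$, we have $\zeta(Nx_2)=g(x_1)$ almost surely on $\{x_2\in I\}$. The data are thus the same function of the noises as under $Q$, and only the density of $e$ differs. The densities $q_N^{\otimes n}$ are uniformly bounded, and their integrals over boxes converge to those of $q^{\otimes n}$. Their integrals against every bounded measurable function therefore converge as well. This proves (S.6).

*Part (iii).* Let $\Theta$ be the open ball of radius $1/4$ about the sign function, in the space of bounded Borel functions with the uniform norm. Let $x_1,\xi,\xi'\sim N(0,1/2)$ and $\varepsilon_2\sim N(0,1)$ be independent. For $v\in\Theta$, set

$$x_2=x_1+\varepsilon_2,\qquad x_3=x_2+v(x_1)+\xi,\qquad x_4=v(x_1)+\xi+\xi'.$$

The variables $\xi+\xi'$ and $\xi-\xi'$ are independent, and

$$x_3=x_2+\tfrac12\{v(x_1)+x_4\}+\tfrac12(\xi-\xi').$$

So this is an ANM that satisfies Assumption 2, has layers $\{1\},\{2,4\},\{3\}$, and contains the edge $4\to3$. Node 1 has strictly the smallest variance, and

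$$R(2\mid\{1\})=R(4\mid\{1\})=1<3/2=R(3\mid\{1\}).$$

Hence Assumption 1 of Deng, He and Lv (2025) holds.

Given $v\in O$, define $Q$ by replacing $\xi$ with $\xi+V$, where $V$ is independent and uniform on $\{-a,a\}$ for a small $a>0$. Then $x_4=x_3-x_2+\xi'$, so $Q$ is an ANM with the edge $3\to4$. It satisfies Assumptions 2 and 3(a). Its only greedy run is $1,2,3,4$, because

$$R(2\mid\{1\})=1<1+a^2=R(4\mid\{1\})<R(3\mid\{1\}),$$

$$R(3\mid\{1,2\})=\tfrac12+a^2<1+a^2=R(4\mid\{1,2\}).$$

Thus $Q$ satisfies Assumption 1(i). Adding independent copies of $V$ to $v$ on $N$ equiprobable intervals gives (S.6), as in part (i). ∎
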